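# A Short Proof of the Complexity of Consistency and other Properties of Quantified Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bordeaux, Cadoli and Mancini extended consistency, substitutability and related properties to quantified constraints over finite domains by means of *outcomes*, the tuples that can arise when a winning strategy is played. They proved that these properties justify the removal and fixing of values, and that deciding them is PSPACE-complete.

We derive these results from one elementary fact about games: a tuple is an outcome exactly when each of its prefixes leaves a true formula. A single reduction gives PSPACE-hardness for all fourteen properties. The argument also sharpens the bounds for limited alternation. For quantified Boolean circuits with a fixed number $k\ge1$ of quantifier blocks, the first being existential, the nine deep properties are $\Pi_k^p$-complete and the five shallow ones are $\Pi_{k+1}^p$-complete.

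**Categories and Subject Descriptors:** F.4.1 [Mathematical Logic and Formal Languages]: Logic and Constraint Programming

**General Terms:** Algorithms, Theory

## 1. Introduction

### 1.1 Quantified Constraints

In a Quantified Constraint Satisfaction Problem (QCSP), some variables are chosen by an adversary. Before discarding a value, a solver must therefore consider its role in winning strategies, and not only in satisfying tuples. Bordeaux, Cadoli and Mancini [2007], cited below as BCM, built a framework for such deductions on the notion of *outcome*.

Their main technical result is the complexity classification of the resulting properties (their Propositions 11–13). This paper gives a simpler proof of that classification, and also of the correctness of the deductions (their Propositions 6–9). All numbering and comparisons refer to the arXiv version of BCM.

### 1.2 Reasoning with Outcomes

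The difficulty is that an outcome is defined by the existence of a strategy, an object that may have exponential size. Consider the formula

$$\phi_0:\quad \exists x_1\in\{0,1,2\}.\ \forall x_2\in\{0,1\}.\ (x_1=2\ \vee\ x_1=x_2).$$

It is true, and the tuple $(0,0)$ satisfies its constraint. Yet no winning strategy produces this tuple. One can see why without looking at strategies: after the move $x_1=0$, the remaining formula $\forall x_2.\ 0=x_2$ is false.

A false intermediate formula turns out to be the only possible obstruction. An outcome can thus be recognized by substituting its values one at a time and evaluating what remains.

### 1.3 Overview of the Contributions

Section 2 states this criterion and Section 3 recalls the properties. Section 4 deals with simplifications and Section 5 with complexity. The criterion replaces several separate constructions:

| Step | BCM | This paper |
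|---|---|---|
| Recognizing an outcome | An auxiliary QCSP with one added implication per existential variable | Substitute and evaluate |
| PSPACE-hardness | Three reductions, then an adaptation to shallow properties | One reduction |
| Upper bounds for $k$ blocks | Formulas built property by property, with duplicated and merged quantifier prefixes | The same outcome test, skipping the first block |
| Removing and fixing values | Two arguments by repeated repair of a strategy | One greedy strategy |

For five deep properties, BCM leave the complexity on $k$-block circuits between $\Pi_k^p$ and $\Pi_{k+1}^p$. The shorter argument closes this gap. One further reduction settles the shallow properties in the same setting.

Earlier work is discussed in Section 6. All proofs are in Appendix A. They use only the textbook facts listed in Section 5.1, and no result of BCM.

## 2. Quantified Constraint Satisfaction Problems

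### 2.1 Definition of QCSP

**Definition 1.** A *QCSP* is a formula

$$\phi:\quad Q_1x_1\in D_1\ \dots\ Q_nx_n\in D_n.\ C,$$

where each $Q_i$ is $\exists$ or $\forall$, each domain $D_i$ is finite and nonempty, and $C$ is a conjunction of constraints on $x_1,\dots,x_n$. Truth has its usual logical meaning.

A *tuple* is an element $t=(t_1,\dots,t_n)$ of $D_1\times\dots\times D_n$. It is a *solution* if it satisfies $C$. We write:

- $t_{\le j}$ for the prefix $(t_1,\dots,t_j)$;
- $t|_V$ for the restriction of $t$ to a set $V$ of variables;
- $t[x_i:=a]$ for the tuple obtained by changing $t_i$ to $a$.

Excluding empty domains does not affect the complexity results. With an empty domain there are no tuples, and every property of Section 3 holds vacuously.

### 2.2 Game-Theoretic Material

#### 2.2.1 Positions

A *position* is an element $p$ of $D_1\times\dots\times D_j$, where $0\le j\le n$. If $j<n$, its *children* are the positions $(p,b)$ with $b\in D_{j+1}$, and $p$ is called existential or universal according to $Q_{j+1}$.

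**Definition 2.** A position $p$ of length $j$ is *winning* if its *residual formula*

$$Q_{j+1}x_{j+1}\in D_{j+1}\ \dots\ Q_nx_n\in D_n.\ C(p,x_{j+1},\dots,x_n)$$

is true. Otherwise it is *losing*.

The empty position is winning iff $\phi$ is true, and a tuple is winning iff it is a solution. By the meaning of the quantifiers, an existential position is winning iff some child is winning, and a universal position is winning iff all its children are.

#### 2.2.2 Strategies and Outcomes

**Definition 3.** A *strategy* selects a child of each existential position. Its *scenarios* are the tuples reached from the empty position by taking the selected child at existential positions and any child at universal ones. A strategy is *winning* if all its scenarios are solutions. An *outcome* is a scenario of some winning strategy. The set of outcomes is denoted by $\mathsf{out}^\phi$, or simply $\mathsf{out}$.

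In BCM a strategy sees only the earlier universal values. This gives the same outcomes: once a strategy is fixed, its earlier existential moves can be recomputed from those universal values.

#### 2.2.3 The Prefix Criterion

Call a strategy *safe* if it selects a winning child of every winning existential position. Safe strategies always exist, and the winning child can be chosen freely and independently at each such position.

**Proposition 1.**

*(a) If $\phi$ is true, every safe strategy is winning.*

*(b) A tuple $t$ is an outcome iff all of $t_{\le0},\dots,t_{\le n}$ are winning.*

*In particular, $\phi$ is true iff $\mathsf{out}\neq\emptyset$.*

**Example 1.** The solutions of $\phi_0$ are $(0,0)$, $(1,1)$, $(2,0)$ and $(2,1)$. The empty position and $(2)$ are winning, while $(0)$ and $(1)$ are losing. The outcomes are therefore $(2,0)$ and $(2,1)$.

## 3. Definitions of the Properties

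The definitions in this section are those of BCM. The values $a,b$ range over $D_i$, and $V$ is a set of variables.

### 3.1 Deep Definitions

**Definition 4.** Each property below holds if its condition is met by **every** $t\in\mathsf{out}$.

| Property | Condition on $t$ |
|---|---|
| inconsistent$(x_i,a)$ | $t_i\ne a$ |
| implied$(x_i,a)$ | $t_i=a$ |
| d-fixable$(x_i,a)$ | $t[x_i:=a]\in\mathsf{out}$ |
| d-substitutable$(x_i,a,b)$ | $t_i=a\rightarrow t[x_i:=b]\in\mathsf{out}$ |
| d-removable$(x_i,a)$ | $t_i=a\rightarrow\exists b\ne a.\ t[x_i:=b]\in\mathsf{out}$ |
| d-irrelevant$(x_i)$ | $\forall b.\ t[x_i:=b]\in\mathsf{out}$ |
| determined$(x_i)$ | $\forall b\ne t_i.\ t[x_i:=b]\notin\mathsf{out}$ |
| dependent$(V,x_i)$ | $\forall t'\in\mathsf{out}.\ t\vert_V=t'\vert_V\rightarrow t_i=t'_i$ |

The property d-interchangeable$(x_i,a,b)$ is the conjunction of d-substitutable$(x_i,a,b)$ and d-substitutable$(x_i,b,a)$. These nine properties are called *deep*.

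### 3.2 Shallow Definitions

The shallow versions allow the values after $x_i$ to change too.

**Definition 5.** The five *shallow* properties are s-fixable, s-substitutable, s-removable, s-irrelevant and s-interchangeable. They are obtained from their deep counterparts by replacing each condition of the form $t[x_i:=c]\in\mathsf{out}$ with

$$\exists t'\in\mathsf{out}.\quad t'_{\le i}=(t_{\le i-1},c).$$

Each of these five deep properties implies its shallow version, as one sees by taking $t'=t[x_i:=c]$.

**Example 2.** In $\exists x_1\in\{0,1\}.\ \exists x_2\in\{0,1\}.\ x_1=x_2$, the variable $x_1$ is s-irrelevant but not d-irrelevant.

## 4. Simplifications Allowed by the Properties

Removing a value and fixing a value both shrink a domain, and one argument justifies both. Below, $\neg\phi$ is the QCSP obtained by exchanging the two quantifiers and replacing $C$ by the single constraint $\neg C$.

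**Proposition 2.** *Let $x_i$ be existential, and suppose that either*

- *s-removable$(x_i,a)$ holds and $D'=D_i\setminus\{a\}$, or*
- *s-fixable$(x_i,a)$ holds and $D'=\{a\}$.*

*Then replacing $D_i$ by $D'$ does not change the truth value of $\phi$. The same conclusion holds for a universal $x_i$ if the property holds in $\neg\phi$.*

This covers Propositions 6–9 of BCM.

## 5. Complexity Results

### 5.1 Encoding Issues

We allow the same inputs as BCM. Domains are given as lists or as integer intervals. The constraints are given as one of the following:

- (I) a Boolean circuit, over Boolean domains;
- (II) a CNF formula, over Boolean domains;
- (III) tables;
- (IV) linear or polynomial equalities and inequalities;
- (V) a polynomial-time program.

In every case tuples have polynomial length, and solutions are required to be recognizable in polynomial time.

A *$\Sigma_k$QCSP* has a quantifier prefix $\exists M_1\forall M_2\cdots M_k$ made of $k$ alternating blocks, some of which may be empty. As usual, $\Sigma_0^p=\Pi_0^p=\mathrm P$, and $\Delta_k^p$ is polynomial time with a $\Sigma_{k-1}^p$ oracle, or equivalently a $\Pi_{k-1}^p$ oracle.

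We use three standard facts [Stockmeyer and Meyer 1973; Stockmeyer 1976; Wrathall 1976]. In the third, quantifiers range over strings of polynomial length.

**(F1)** Truth of quantified 3CNF formulas is PSPACE-complete, and hence so is falsity. Such formulas are easily written in each of the five encodings.

**(F2)** For fixed $k\ge1$, truth of quantified Boolean circuits with $k$ alternating blocks is $\Sigma_k^p$-complete if the first block is existential, and $\Pi_k^p$-complete if it is universal.

**(F3)** A polynomial-time predicate preceded by $\ell\ge0$ alternating blocks, the first universal, defines a problem in $\Pi_\ell^p$. If $R\in\Delta_k^p$, then $\forall u.\,R$ is in $\Pi_k^p$ and $\forall u\exists v.\,R$ is in $\Pi_{k+1}^p$.

### 5.2 A Common Upper Bound

Proposition 1 reduces the recognition of an outcome to at most $n+1$ evaluations. Since the tuple supplies the values of the first existential block, that block never has to be searched.

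**Proposition 3.** *In each encoding, deciding whether $t\in\mathsf{out}^\phi$ is in PSPACE. For $\Sigma_k$QCSPs with fixed $k\ge1$, it is in $\Delta_k^p$.*

### 5.3 A Common Lower Bound

Given $\phi$, put two fresh variables in front of it, one forced and one free:

$$\psi:\quad \exists y\in\{0,1\}.\ \exists z\in\{0,1\}.\ Q_1x_1\in D_1\dots Q_nx_n\in D_n.\ (y=0\ \wedge\ C).$$

**Proposition 4.** *Each of the following fourteen statements holds in $\psi$ iff $\phi$ is false:*

1. *inconsistent$(y,0)$ and implied$(y,1)$;*
2. *the deep and shallow versions of fixable$(y,1)$, substitutable$(y,0,1)$, interchangeable$(y,0,1)$, removable$(y,0)$ and irrelevant$(y)$;*
3. *determined$(z)$ and dependent$(\{y,x_1,\dots,x_n\},z)$.*

### 5.4 Complexity Characterizations

The two bounds meet and give the main result.

**Proposition 5 (main result).**

*(a) In each of the five encodings, deciding any one of the fourteen properties is PSPACE-complete.*

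*(b) For fixed $k\ge1$ and $\Sigma_k$QCSPs in encoding (I), deciding any one of the nine deep properties is $\Pi_k^p$-complete.*

Part (a) contains Propositions 11 and 12 of BCM. Part (b) strengthens their Proposition 13. That proposition gives $\Pi_k^p$-completeness for inconsistency, implication, determinacy and dependence. For the other five deep properties it gives $\Pi_k^p$-hardness and membership in $\Pi_{k+1}^p$.

The following supplement is not needed for the main result. It shows that the extra quantifier in Definition 5 costs one level of the hierarchy.

**Proposition 6.** *For fixed $k\ge1$ and $\Sigma_k$QCSPs in encoding (I), deciding any one of the five shallow properties is $\Pi_{k+1}^p$-complete.*

## 6. Concluding Remarks

### 6.1 Related Works

The framework, the statements of Propositions 2 and 5(a), and the part of 5(b) described above are due to BCM. We know of no proof of their classification other than their own. Two ingredients of that proof are retained here. One is the enumeration of tuples in polynomial space once outcomes can be recognized. The other is the use of a forced variable and of a free variable for hardness. BCM use these in separate reductions, as they also do for unquantified problems [Bordeaux et al. 2008]. Proposition 4 merges them.

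Proposition 1 is not a new fact about games. It is the finite-tree case of the familiar principle that the most permissive winning strategy of a safety game allows exactly the moves that stay in the winning region; see, e.g., Bernet et al. [2002].

Related ideas also appear in work on quantified constraints. Bordeaux and Monfroy [2002] define consistency on And/Or trees. The closest work is that of Stéphan [2013], whose optimal compiled form of a QCSP records the moves that leave a true residual formula. He does not use it to classify the properties studied here. Our contribution is to base the classification on this principle, and to observe that the first block then drops out of the outcome test.

On Boolean domains, the sharper upper bound in Proposition 5(b) could also be reached through Proposition 2 of BCM, which replaces outcomes by solutions in the conclusions of some deep definitions. We do not need that step, and its clause on removability fails on larger domains.

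**Example 1 (Ctd.).** Each outcome $(2,b)$ of $\phi_0$ becomes a solution $(b,b)$ when $x_1$ is changed to $b$. Nevertheless, value 2 is not d-removable for $x_1$, and removing it makes $\phi_0$ false. The same example refutes the removability item of Proposition 3 of BCM. The results reproved here are unaffected.

### 6.2 Conclusion

Outcomes are defined through strategies, but they can be recognized from the truth of residual formulas alone. With this description, a greedy strategy justifies the simplifications, and one test and one reduction give the main complexity result. We have not revisited the parts of BCM on relations between properties or on local reasoning.

## Appendix A. Proofs of the Propositions

The main result, Proposition 5, depends only on Propositions 1, 3 and 4.

**Proposition 1.** *(a) If $\phi$ is true, every safe strategy is winning. (b) A tuple is an outcome iff all its prefixes are winning. In particular, $\phi$ is true iff $\mathsf{out}\ne\emptyset$.*

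*Proof.* (a) The empty position is winning. From a winning position, any universal move and any move of a safe strategy lead to a winning position. Every scenario is therefore a winning tuple, that is, a solution.

(b) Suppose all prefixes of $t$ are winning. Then $\phi$ is true, and there is a safe strategy that selects $t_{\le j+1}$ at each existential position $t_{\le j}$. This strategy has $t$ as a scenario, and it is winning by (a).

Conversely, suppose a scenario $t$ of a strategy $s$ has a losing prefix. Continue from that prefix, following $s$ at existential positions and taking a losing child at universal ones. The play stays losing, because a losing existential position has only losing children and a losing universal position has at least one. It ends in a scenario of $s$ that is not a solution, so $s$ is not winning.

Finally, a true $\phi$ has an outcome by (a). If $\phi$ has an outcome, then the empty position is winning by (b). ∎

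**Proposition 2.** *Removing an s-removable value of an existential variable, or fixing an s-fixable one, preserves the truth value of $\phi$. The same holds for a universal variable if the property holds in $\neg\phi$.*

*Proof.* Let $x_i$ be existential, and let $\phi'$ be the formula with the smaller domain $D'$. Clearly $\phi'$ implies $\phi$.

Suppose $\phi$ is true. Choose a safe strategy that gives $x_i$ a value in $D'$ whenever some such value leads to a winning child. By Proposition 1(a), each of its scenarios $t$ is an outcome. Either hypothesis then provides an outcome $t'$ with

$$t'_{\le i-1}=t_{\le i-1}\quad\text{and}\quad t'_i\in D'.$$

(For removal with $t_i\ne a$, take $t'=t$.) By Proposition 1(b), $t'_{\le i}$ is a winning child of $t_{\le i-1}$. Hence $t_i\in D'$, by the choice of the strategy.

All scenarios thus lie within the domains of $\phi'$. Since choices at unreachable positions do not matter, the strategy is also winning for $\phi'$. So $\phi'$ is true by Proposition 1.

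If $x_i$ is universal, apply the existential case to $\neg\phi$. ∎

**Proposition 3.** *Deciding whether $t\in\mathsf{out}^\phi$ is in PSPACE, and in $\Delta_k^p$ for $\Sigma_k$QCSPs with fixed $k\ge1$.*

*Proof.* By Proposition 1(b), it suffices to evaluate the residual formulas of $t_{\le0},\dots,t_{\le n}$. Depth-first evaluation stores one value per variable, and so takes polynomial space.

For a $\Sigma_k$QCSP, let $m=|M_1|$. Positions of length less than $m$ are existential. Hence, if $t_{\le m}$ is winning, so are all shorter prefixes, and only $t_{\le m},\dots,t_{\le n}$ need testing. Their residual formulas quantify only over what remains of the $k-1$ blocks $\forall M_2\cdots M_k$. By (F3), each is evaluated by one query to a $\Pi_{k-1}^p$ oracle. ∎

**Proposition 4.** *Each of the fourteen statements listed in Section 5.3 holds in $\psi$ iff $\phi$ is false.*

*Proof.* A position $(b,c,p)$ of $\psi$ is winning iff $b=0$ and $p$ is winning in $\phi$. The empty position and $(0)$ are winning iff $\phi$ is true. Proposition 1(b) therefore gives

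$$\mathsf{out}^\psi=\{0\}\times\{0,1\}\times\mathsf{out}^\phi.$$

If $\phi$ is false, this set is empty and every property holds vacuously.

If $\phi$ is true, take $t\in\mathsf{out}^\phi$. The outcome $(0,0,t)$ refutes both statements in item 1. Applied to this outcome, each statement in item 2 demands an outcome with $y=1$, and there is none. The pair $(0,0,t)$, $(0,1,t)$ refutes both statements in item 3. ∎

**Proposition 5.** *(a) All fourteen properties are PSPACE-complete in each encoding. (b) For fixed $k\ge1$, the nine deep properties are $\Pi_k^p$-complete on $\Sigma_k$QCSPs in encoding (I).*

*Proof (membership).* (a) Each definition consists of a fixed number of quantifiers over tuples and values, applied to equality tests and outcome tests. By Proposition 3, nested loops evaluate it in polynomial space.

(b) The domains are Boolean, so each quantifier over $b$ in Definition 4 expands into at most two cases. Every deep property then has the form $\forall t,t'.\,R$, where $t,t'$ range over all tuples and $R$ is a Boolean combination of equality tests and outcome tests. By Proposition 3, $R\in\Delta_k^p$. By (F3), the property is in $\Pi_k^p$. ∎

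*Proof (hardness).* The map $\phi\mapsto\psi$ takes polynomial time and stays within each encoding. It also sends $\Sigma_k$QCSPs to $\Sigma_k$QCSPs, since $y$ and $z$ join the first block. By Proposition 4, it reduces falsity to each of the properties. Falsity is PSPACE-hard by (F1), and it is $\Pi_k^p$-hard in the setting of (b) by (F2). ∎

**Proposition 6.** *For fixed $k\ge1$, the five shallow properties are $\Pi_{k+1}^p$-complete on $\Sigma_k$QCSPs in encoding (I).*

*Proof (membership).* By Definition 5 and Proposition 3, each shallow property is a statement $\forall t,b\ \exists t'.\,R$ with $R\in\Delta_k^p$, or a conjunction of two such statements. It is therefore in $\Pi_{k+1}^p$, by (F3) and closure of this class under intersection. ∎

*Proof (hardness).* By (F2), it is $\Pi_{k+1}^p$-hard to decide the truth of a quantified circuit

$$\theta:\quad\forall U\ \exists M_1\ \forall M_2\cdots M_k.\ C.$$

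With a fresh Boolean variable $y$, form the $\Sigma_k$QCSP

$$\chi:\quad\exists U\ \exists y\ \exists M_1\ \forall M_2\cdots M_k.\ (y=0\ \vee\ C).$$

Let $u$ be an assignment to $U$. We claim that a position $(u,b)$ of $\chi$ extends to an outcome iff it is winning. Necessity is Proposition 1(b). Conversely, if $(u,b)$ is winning, its shorter prefixes are winning because they are existential. Repeatedly taking a winning child then completes it to a tuple whose prefixes are all winning, and this tuple is an outcome.

Every $(u,0)$ is winning, so every $u$ occurs in an outcome with $y=0$. It follows that each of

- s-fixable$(y,1)$,
- s-substitutable$(y,0,1)$,
- s-interchangeable$(y,0,1)$,
- s-removable$(y,0)$,
- s-irrelevant$(y)$

holds iff every $(u,1)$ extends to an outcome, that is, iff every $(u,1)$ is winning. The residual formula of $(u,1)$ in $\chi$ is equivalent to that of $u$ in $\theta$. Each of the five properties therefore holds iff $\theta$ is true. ∎
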